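# The Critical Step Size of Smooth Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth bilevel programming solves the Lasso by minimizing a smooth non-convex function $f$. The Lipschitz constant $L$ of $\nabla f$ blows up under weak regularization, yet the Hessian eigenvalues of $f$ at stationary points never exceed 4. We ask which of these two numbers limits the step size of gradient descent, and show that the worst-case threshold lies strictly between the two predictions: it is of order $L^{-1/2}$. Below it, gradient descent converges to a solution from every initialization without zero entries, at an explicit $O(1/k)$ rate. A constant factor above it, there are Lasso problems on which randomly initialized gradient descent never converges, with high probability. Hence no step size is safe for all data. The same threshold appears, up to logarithms, for optimal transport on a path with $4p$ vertices. From a small initialization, a step of order $1/p$ reaches twice the optimal value in $O(p\log p)$ iterations, while any fixed step in $(0,1/2]$ needs $\exp(\Omega(p/\log p))$. We also give an explicit adaptive step that reaches relative accuracy $\epsilon$ in $O(\operatorname{rank}(X)\log(n)/\epsilon)$ iterations, for every design $X$ with $n$ columns and every regularization strength, including basis pursuit.

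## 1 Introduction

The Lasso and the group Lasso fit a sparse linear model by solving
$$
\min_{\beta\in\mathbb R^n}\ \Phi(\beta):=\sum_{g\in\mathcal G}\|\beta_g\|+\frac1{2\lambda}\|X\beta-y\|^2 .\tag{$\mathcal P_\lambda$}
$$
Here $X\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$ are nonzero, $\|\cdot\|$ is the Euclidean norm, and $\mathcal G$ is a partition of $\{1,\dots,n\}$, into singletons for the Lasso. For $\lambda=0$ the last term stands for the constraint $X\beta=y$, and we then assume that $X$ has full row rank.

Poon and Peyré [1] write $\beta_g=v_gu_g$ and eliminate $u$ by least squares. This leaves the function
$$
f(v)=\tfrac12\|v\|^2+\tfrac12\langle y,\alpha\rangle,\qquad
\alpha=\Big(\lambda\,\mathrm{Id}+\sum_g v_g^2X_gX_g^\top\Big)^{-1}y .\tag{1}
$$
Set $\xi_g=X_g^\top\alpha$ and $s_g=\|\xi_g\|$. The estimate associated with $v$ is $\beta(v)_g=v_g^2\xi_g$, and $\partial_gf(v)=v_g(1-s_g^2)$. Gradient descent on $f$, which is Algorithm 1 of [1], is therefore
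$$
v_{k+1,g}=v_{k,g}\,\big(1-\tau_k+\tau_k\,s_g(v_k)^2\big),\qquad \beta_k=\beta(v_k).\tag{2}
$$

**Two candidate step sizes.** For $\lambda>0$, let $L$ be the smallest Lipschitz constant of $\nabla f$. Theorem 3 of [1] contains two bounds. The first is $L\le1+3C^2$ with $C=\|y\|\max_g\|X_g\|/\lambda$, so the usual condition $\tau<2/L$ suggests steps of order $\lambda^2$. The second says that all Hessian eigenvalues at stationary points are at most 4. Every step $\tau<1/2$ is thus stable near a nondegenerate minimizer, whatever the data. It is natural to ask whether such a data-free step also works globally and, if it does not, how large the step can be.

**Contributions.** Let $\tau^\star(L)$ be the supremum of the numbers $t$ with the following property: on every Lasso problem with smoothness constant at most $L$, iteration (2) with any constant step $\tau\le t$ converges to a solution from every $v_0$ without zero entries. Our main result is that, for an absolute constant $K$ and all large $L$,
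$$
\frac1{5\sqrt L}\ \le\ \tau^\star(L)\ \le\ \frac K{\sqrt L}.
$$
Section 2 proves a descent inequality that holds far beyond $2/L$. Section 3 derives the lower bound on $\tau^\star$, with a global rate and an adaptive step whose complexity involves no condition number. Section 4 proves the upper bound. It also shows that, for optimal transport on a path, both large constant steps and Armijo backtracking can take exponential time.

### 1.1 Related works

**Smooth parametrizations.** Global convergence in [1] rests on the strictness of saddle points, combined with generic results for small steps such as [3]. The follow-up [2] relates the joint flow in $(u,v)$ to a mirror flow and obtains dimension-free $O(1/\sqrt k)$ bounds on the gradient. Local rates for Hadamard parametrizations follow from the Kurdyka–Łojasiewicz exponents computed in [4]. Our use of relative entropy as a potential comes from the link between squared variables and multiplicative updates [5, 6]. To our knowledge, the global behaviour of (2) beyond the step $2/L$ has not been studied.

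**Reweighted least squares.** For $\lambda=0$, the function $f$ in the variables $v_g^2$ is the dissipation potential to which Bonifaci [7] applies mirror descent. Its gradient flow is used for transport on graphs in [8]. Our descent lemma starts from the majorization behind IRLS [9], and is related to the monotonicity of multiplicative algorithms in optimal design [10]. Dedicated reweighting schemes can have a better dependence on dimension than gradient descent: Ene and Vladu [11] solve basis pursuit with $\tilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ linear systems. Our subject is the unmodified iteration (2).

**Large steps and saddle points.** The closest work on our question concerns logistic regression, where Meng et al. [12, 13] construct stable cycles at steps below the local stability threshold. Du et al. [14] build a function on which gradient descent meets a chain of saddle points with geometrically growing escape times. We use that mechanism in Section 4.2. Their function is slow for steps below $1/L$, whereas in our example the slowdown is caused by large steps.

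## 2 Smoothness and descent

Write $S(v)=\max_gs_g(v)$ and $E(v)=\langle y,\alpha\rangle$. If $v$ has no zero entry, then
$$
E(v)=\lambda\|\alpha\|^2+\sum_gv_g^2s_g^2
=\min_\beta\ \sum_g\frac{\|\beta_g\|^2}{v_g^2}+\frac1\lambda\|X\beta-y\|^2 .\tag{3}
$$
The minimum is attained at $\beta(v)$, whose residual is $y-X\beta(v)=\lambda\alpha$. It follows that
$$
f(v)-\Phi(\beta(v))=\tfrac12\sum_gv_g^2(1-s_g)^2\ge0,\tag{4}
$$
and that $\inf f=\min\Phi=:f^\star>0$.

**Lemma 1.** *Let $\lambda>0$ and $\bar S=\sup_vS(v)$. Then $\max\{1,\bar S^2-1\}\le L\le1+3\bar S^2$.*

*Proof.* By [1, Theorem 3], $\nabla^2f=\operatorname{diag}(1-s_g^2)+4U^\top WU$, where $0\preceq W\preceq\mathrm{Id}$ and $U^\top U=\operatorname{diag}(s_g^2)$. This gives the upper bound. Since $\partial_gf=v_g(1-s_g^2)$ vanishes when $v_g=0$, Lipschitz continuity gives $|1-s_g^2|\le L$ everywhere. Hence $L\ge\bar S^2-1$. Finally $s_g^2\le\|y\|^2/(\lambda v_g^2)\to0$ as $v_g\to\infty$, so $L\ge1$. ∎

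The usual step size condition thus involves $S^2$. The next lemma needs only $S$.

**Lemma 2.** *Let $v$ have no zero entry, let $0<\tau\le1/2$, and let $v'=v-\tau\nabla f(v)$. Put*
$$
r_g=1-\tau+\tau s_g^2,\qquad\theta_g=\tau(1+s_g),\qquad\phi_g=v_g^2(r_g^2-1)(s_g^2/r_g^2-1).
$$
*Then $2(f(v)-f(v'))\ge\sum_g\phi_g$. Moreover, if $\theta_g\le1$, then*
$$
\phi_g\ge2\,\frac{1-\theta_g}{\theta_g}\,(v'_g-v_g)^2
\qquad\text{and}\qquad
\log r_g\ge2\tau(s_g-1).\tag{5}
$$

*Proof.* We have $v'_g=r_gv_g$. Using $\beta(v)$ as a competitor in (3) at $v'$ gives $E(v')-E(v)\le\sum_gv_g^2s_g^2(r_g^{-2}-1)$. Adding $\|v'\|^2-\|v\|^2$ proves the first claim.

Now drop the index $g$. Since $r-1=\theta(s-1)$, the number $r$ lies between $1$ and $s$, and
$$
\phi=v^2(r-1)^2\,\frac{1-\theta}\theta\,\Big(1+\frac1r\Big)\Big(1+\frac sr\Big).
$$
One of the last two factors is at least 2, which gives the first inequality in (5).

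If $s\ge1$, then $\log r\ge2(r-1)/(r+1)\ge2(r-1)/(s+1)=2\tau(s-1)$. If $s\le1$, then $r\ge(1+s^2)/2\ge(1+s)^2/4$, so $\log r\ge(r-1)/\sqrt r\ge2\tau(s-1)$. ∎

## 3 Theoretical analysis

Given a solution $\beta^\star$ of $(\mathcal P_\lambda)$, let $b_g=\|\beta^\star_g\|$ and define, with $0\log0=0$,
$$
D(v)=\sum_g\Big(b_g\log\frac{b_g}{v_g^2}-b_g+v_g^2\Big)\ge0 .
$$
We write $T_k=\sum_{j<k}\tau_j$.

**Theorem 1.** *Let $\lambda\ge0$, let $v_0$ have no zero entry, and suppose that*
$$
0<\tau_k\le\frac1{2+2S(v_k)}\quad\text{for all }k.\tag{6}
$$
*Then $f(v_k)$ is nonincreasing and*
$$
\Phi(\beta_k)-f^\star\le f(v_k)-f^\star\le\frac{D(v_0)+f(v_0)-f^\star}{1+4T_k}.\tag{7}
$$
*If $T_k\to\infty$, then $\beta_k$ converges to a solution of $(\mathcal P_\lambda)$. For $\lambda>0$, every constant step $\tau\le1/(5\sqrt L)$ satisfies (6).*

*Proof.* Write $y=X\beta^\star+\lambda\alpha^\star$, with $\alpha^\star=0$ if $\lambda=0$. Then $f^\star=\sum_gb_g+\frac\lambda2\|\alpha^\star\|^2$, and
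$$
E(v)=\langle\xi,\beta^\star\rangle+\lambda\langle\alpha,\alpha^\star\rangle
\le\sum_gb_gs_g+\tfrac\lambda2\|\alpha\|^2+\tfrac\lambda2\|\alpha^\star\|^2 .
$$
By (3), $f(v)=\frac12\langle v,\nabla f(v)\rangle+E(v)-\frac\lambda2\|\alpha\|^2$. Therefore
$$
f(v)-f^\star\le\tfrac12\langle v,\nabla f(v)\rangle+\sum_gb_g(s_g-1).\tag{8}
$$

Consider a step $v\mapsto v'$ satisfying (6). Then $\theta_g\le1/2$, so Lemma 2 gives $f(v)-f(v')\ge\|v'-v\|^2$. Multiplying (8) by $4\tau$ and using (5),
$$
\begin{aligned}
4\tau\,(f(v)-f^\star)&\le\|v\|^2-\|v'\|^2+\|v'-v\|^2+2\sum_gb_g\log r_g\\
&\le D(v)-D(v')+f(v)-f(v').
\end{aligned}\tag{9}
$$
Summing over the iterations, and using the monotonicity of $f(v_k)$ and (4), gives (7).

Suppose that $T_k\to\infty$. The sequences $v_k$ and $\beta_k$ are bounded, and every limit point of $\beta_k$ is a solution. By (4), $\|\beta_{k,g}\|-v_{k,g}^2\to0$. Choose $\beta^\star$ to be a limit point. Then $D(v_k)\to0$ along a subsequence. Since $D+f$ is nonincreasing by (9), $D(v_k)\to0$ along the whole sequence. All limit points therefore have the same group norms $b_g$. Two such solutions coincide, since otherwise their midpoint would have a smaller objective.

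Finally, Lemma 1 gives $2+2\bar S\le(2+2\sqrt2)\sqrt L\le5\sqrt L$. ∎

**Remark 1.** Convexity of $f$ in the variables $v_g^2$ gives (8) with $(s_g^2-1)/2$ in place of $s_g-1$. That version is too weak here, because $\log r_g$ is much smaller than $\tau s_g^2$ when $\tau s_g^2\gg1$. Also, $\bar S\le C$ by [1, Theorem 3], so the computable step $1/(2+2C)$ is always safe. It is of order $\lambda$ rather than $\lambda^2$.

### 3.1 An adaptive step size

The number $S(v_k)$ comes for free with the gradient, so one can take equality in (6). The resulting steps may be arbitrarily short, but their average is controlled by the rank of $X$. Let
$$
\Lambda=1+\log\frac{f(v_0)}{\min\{f^\star,\ \min_gv_{0,g}^2\}},
$$
and set $L=\infty$ if $\lambda=0$.

**Corollary 1.** *Let $\epsilon\in(0,1]$. Under the assumptions of Theorem 1, $f(v_k)\le(1+\epsilon)f^\star$ as soon as $T_k\ge15\Lambda/\epsilon$. For the steps $\tau_k=1/(2+2S(v_k))$, this holds for all*
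$$
k\ge230\,\min\{\operatorname{rank}X,\ \sqrt L\}\,\frac\Lambda\epsilon .
$$
*If $v_0=\sigma\mathbf 1$, with $\sigma>0$ chosen so that $E(v_0)=\|v_0\|^2$, then $\Lambda\le1+\log(2n)$.*

The proof is in Appendix A.

## 4 Worst-case examples

### 4.1 Lasso

The following theorem shows that the step size in Theorem 1 is optimal up to a constant.

**Theorem 2.** *There is an absolute constant $K$ such that, for every $\tau\in(0,1/2]$, some Lasso problem with $\lambda=1$ and $m=n\le K\tau^{-1}\log(1/\tau)$ has the following properties.*

1. *$L\le K^2/\tau^2$.*
2. *The unique solution is $\beta^\star=0$, and $\langle\nabla f(v),v\rangle\ge\frac12\|v\|^2$ for all $v$.*
3. *For all $v_0$ in a nonempty open set, iteration (2) with constant step $\tau$ satisfies $\|\beta_k\|_1\ge1$ for every $k$.*

*After repeating columns and rescaling $(y,\lambda)$, properties 1 and 2 persist, and the conclusion of property 3 holds for a standard Gaussian $v_0$ with probability as close to one as desired.*

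By property 2, $f$ has no saddle point and its gradient flow converges exponentially fast from every point. The failure is due entirely to the discretization.

The proof is in Appendix B. Informally, pairs of columns are arranged in a ring. A pair with a large weight raises $s_g$ to order $1/\tau$ on the next pair. That pair overshoots in one step and acquires an equally large weight. The ring is just long enough for each weight to decay before the wave returns.

### 4.2 Optimal transport

We now take a one-dimensional, penalized instance of the Beckmann problem considered in [1, Section 4.4]. The vertices are the $4p$ half-integers $i\in(-2p,2p)$. The edges are the integers $e$ with $|e|<2p$, and $X$ is the discrete divergence, so that $(X^\top\alpha)_e=\alpha_{e-1/2}-\alpha_{e+1/2}$. We transport one uniform distribution to another:
$$
y_i=\frac1p\big(\mathbf 1_{i<-p}-\mathbf 1_{i>p}\big),\qquad\lambda=\frac1{50p^2}.
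$$
Let $k^\star$ be the first $k$ with $\Phi(\beta_k)<2f^\star$. By *backtracking* we mean taking the first $\tau\in\{\frac14,\frac18,\dots\}$ for which $f(v-\tau\nabla f(v))\le f(v)-10^{-4}\tau\|\nabla f(v)\|^2$.

**Theorem 3.** *For this problem $L=\Theta(p^2)$. There are absolute constants $c,C_0>0$ such that the following hold for all large $p$ and all $v_0$ without zero entries.*

1. *If $p^{-5}\le|v_{0,e}|\le1$ for all $e$, the constant step $\tau=1/(2+200p)$ gives $k^\star\le C_0\,p\log p$.*
2. *For a constant step $\tau\in[C_0(\log p)^2/p,\ 1/2]$ and $\|v_0\|_\infty\le c\tau/\log p$,*
$$k^\star\ge\exp(c\,\tau p/\log p).$$
3. *If $\|v_0\|_\infty\le p^{-5}$, then $k^\star>p$ for every sequence of steps in $(0,1)$.*
4. *If $\|v_0\|_\infty\le\exp(-p^6)$, backtracking gives $k^\star\ge\exp(c\,p/\log p)$.*

The proof is in Appendix C. Two fronts move inwards from the supports of the distributions, and the weights ahead of them decay like $e^{-\Omega(T_k)}$. One iteration can multiply a weight by only a polynomial in $p$. Each new edge therefore multiplies the elapsed time by $1+\Omega(\tau/\log p)$.

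**Remark 2.** Part 3, with $v_0=p^{-5}\mathbf 1$, shows that the factor $\min\{\operatorname{rank}X,\sqrt L\}$ in Corollary 1 is optimal up to a logarithm, among all step sequences in $(0,1)$.

**Remark 3.** Multiplying $v_0^2$, $y$ and $\lambda$ by a common factor only rescales the iterates. A small initialization is thus equivalent to a standard one with large data. Part 4 needs a much smaller initialization than part 2. It still gives an exponential separation, since the adaptive step needs only $O(p^7)$ iterations from $v_0=\exp(-p^6)\mathbf 1$.

## 5 Conclusion

The largest safe constant step for gradient descent on the smooth bilevel objective is of order $L^{-1/2}$. Larger steps can be locally stable, and even pass a line search, while making the method exponentially slow. A step inversely proportional to $1+\max_g\|\xi_g\|$ avoids these failures at no extra cost.

The dimension in Theorem 2 grows as $\tau\to0$, and we do not know whether a constant step depending only on the dimension is safe. Our results also do not cover the quasi-Newton solver used in the experiments of [1]. The transport problem of Section 4.2 is a natural test case for it.

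## A Proof of Corollary 1

**Accuracy in terms of $T_k$.** Let $\delta_k=f(v_k)-f^\star$. Since $r_g\ge1-\tau\ge e^{-2\tau}$, we have $v_{j,g}^2\ge v_{0,g}^2e^{-4T_j}$. Also $\sum_gb_g\le f^\star$ and $\|v_j\|^2\le2f(v_j)$. Hence $D(v_j)\le2\delta_j+(2\Lambda+4T_j)f^\star$. Applying (7) from iteration $j$ gives, for $k\ge j$,
$$
\delta_k\le\frac{3\delta_j+(2\Lambda+4T_j)f^\star}{1+4(T_k-T_j)}.\tag{10}
$$

Suppose that $T_k\ge15\Lambda/\epsilon$. Steps are at most $1/2$, so we can split the first iterations into $\lceil\Lambda\rceil$ consecutive blocks, each of total step between $2$ and $5/2$. They end at an index $j$ with $T_j\le5\Lambda$. By (10), each block replaces $\delta$ by at most $\delta/3+\frac{22}9\Lambda f^\star$. Thus
$$
\delta_j\le3^{-\Lambda}f(v_0)+\tfrac{11}3\Lambda f^\star\le5\Lambda f^\star .
$$
One more application of (10) gives $\delta_k\le37\Lambda f^\star/(40\Lambda/\epsilon)\le\epsilon f^\star$.

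**Number of adaptive steps.** Lemma 1 gives $T_k\ge k/(5\sqrt L)$. For the bound in terms of $d=\operatorname{rank}X$, we use the argument of Kiefer and Wolfowitz [15]. Maximize the determinant of $M=\sum_g\pi_gX_gX_g^\top$, restricted to the range of $X$, over $\pi\ge0$ with $\sum_g\pi_g=d$. First-order optimality gives $\operatorname{tr}(M^{-1}X_gX_g^\top)\le1$, so $X_gX_g^\top\preceq M$ for every $g$. Therefore $S^2\le\sum_g\pi_gs_g^2$ at every point.

Now $r_g\ge(1-\tau)(1+\tau s_g^2)$, and $x\mapsto\log(1+\tau x)$ is concave and vanishes at $0$. It follows that
$$
\sum_g\pi_g\log r_g\ge\log(1+\tau S^2)-2d\tau\ge\tfrac15-3d\tau .
$$
The last inequality holds because $\tau S^2\ge1/4$ when $S\ge1$, and $\tau\ge1/4$ when $S\le1$. Summing over the iterations and using $v_{k,g}^2\le2f(v_0)$ gives $k/5-3dT_k\le d\Lambda/2$. So $T_k\ge k/(15d)-\Lambda/6$, and the iteration bound follows.

**The initialization.** Let $v_0=\sigma\mathbf 1$ with $E(v_0)=\|v_0\|^2$, so that $f(v_0)\le n\sigma^2$. For any $v$ without zero entries, either $\|v\|_\infty\ge\sigma$, or (3) gives $E(v)\ge E(v_0)\ge\sigma^2$. Hence $f^\star\ge\sigma^2/2$ and $\Lambda\le1+\log(2n)$. ∎

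## B Proof of Theorem 2

Let $\gamma>0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ depend on neither $\gamma$ nor $\tau$.

**Construction.** Set $\omega=1-\tau+\tau\gamma^2$, so that $\tau/2\le\log(1/\omega)\le2\tau$. Choose $h\in[\gamma^{-4}/\tau,\ 2\gamma^{-4}/\tau]$ and an integer $N$ with
$$
\omega^{1-N}=\tfrac9{16}\tau\gamma^2h^2 .
$$
This is possible because the right side ranges over a factor of 4 and $1/\omega\le2$. Put $\mu=\gamma/h$ and $\nu=\tau\gamma$. Then $\mu\le\nu$ and $N=O(\tau^{-1}\log(1/\nu))$.

Let $(e_a,e'_a)_{a\in\mathbb Z/N}$ be an orthonormal basis of $\mathbb R^{2N}$, and let
$$
B=\mathrm{Id}+\gamma\sum_a\big(e'_ae_{a+1}^\top+e_{a+1}e_a'^\top\big)\succ0 .
$$
Take $\lambda=1$ and $y=hB^{1/2}\sum_ae'_a$. The columns of $X$ are $B^{-1/2}(\mu e'_a\pm e_a)$. We call the two columns with index $a$ a *cell*, and describe its weights by
$$
w_a=v_{a,+}^2+v_{a,-}^2,\qquad\ell_a=\log|v_{a,+}/v_{a,-}|,\qquad t_a=\tanh\ell_a=\frac{v_{a,+}^2-v_{a,-}^2}{w_a}.
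$$
Write $B^{-1/2}\alpha=\sum_a(q_ae_a+hz_ae'_a)$. Then $\xi_{a,\pm}=\gamma z_a\pm q_a$, and the linear system in (1) reads
$$
\left[\mathrm{Id}+w_a\begin{pmatrix}1&\mu t_a\\ \mu t_a&\mu^2\end{pmatrix}\right]
\begin{pmatrix}q_a\\hz_a\end{pmatrix}
=\begin{pmatrix}\gamma h(1-z_{a-1})\\h-\gamma q_{a+1}\end{pmatrix}.
$$
Equivalently,
$$
(1+w_a)q_a=\gamma h(1-z_{a-1})-\gamma w_at_az_a,\tag{11}
$$
$$
(1+\mu^2w_a)z_a=1-\mu q_{a+1}-\mu^2w_at_aq_a/\gamma.\tag{12}
$$

**Properties 1 and 2.** The matrix in square brackets is at least $\mathrm{Id}$. So $Z=\max_a\|(q_a,hz_a)\|$ satisfies $Z\le(1+\gamma)h+\sqrt2\gamma Z$. For every $v$ this gives
$$
|q_a|\le2h,\qquad|z_a|\le2 .\tag{13}
$$
Hence $\bar S\le3h$, and Lemma 1 proves property 1.

Every entry of $X^\top y$ equals $\gamma<1$, so $0$ is the unique solution. Moreover, with $\beta=\beta(v)$,
$$
\sum_gv_g^2s_g^2=\langle\beta,X^\top(y-X\beta)\rangle\le\gamma\|\beta\|_1\le\gamma\|v\|\Big(\sum_gv_g^2s_g^2\Big)^{1/2}.
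$$
Thus $\langle\nabla f(v),v\rangle\ge(1-\gamma^2)\|v\|^2$, which proves property 2.

**The wave.** The *age* of cell $a$ at iteration $k$ is $j=(k-a)\bmod N$. Define
$$
M_j=\tfrac13\,\omega^{-2(N-1-j)},\qquad0\le j\le N-1 .
$$
Then $M_{N-1}=1/3$, $M_0=\frac{27}{256}\tau^2\gamma^4h^4$, and $\gamma^{-2}/10\le\mu^2M_0\le\gamma^{-2}/2$.

We say that a cell *fires* at age $N-1$. An age $j\le N-2$ is *heavy* if $\mu^2M_j>1$, and *light* otherwise. The heavy ages form an initial segment, which contains $0$ and has length $O(\tau^{-1}\log(1/\gamma))$. At least $1/\tau$ light ages follow, since $M_j=O(1)$ when $N-1-j\le\lceil1/\tau\rceil$.

We claim that if initially $|\log(w_a/M_j)|<1/20$ and $|\ell_a|<\nu/2$ for all cells, then at every iteration
$$
|\log(w_a/M_j)|\le1/10\qquad\text{and}\qquad|\ell_a|\le\nu,\tag{14}
$$
where $j$ is the current age of $a$. We first derive one-step estimates assuming (14).

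**Cells that do not fire.** Let $a$ have age $j\le N-2$. Cell $a-1$ has age $j+1$, so $w_{a-1}\le2w_a$. Equation (12) for cell $a-1$, together with (13), gives
$$
\gamma h|1-z_{a-1}|\le\gamma^2(\mu+2\nu)w_{a-1}+\gamma^2|q_a|\le6\gamma^2\nu w_a+\gamma^2|q_a| .
$$
Substituting in (11) gives first $q_a=O(\gamma\nu)$, and then
$$
q_a=-\gamma\,\frac{w_a}{1+w_a}\,t_az_a+O(\gamma^2\nu).\tag{15}
$$
If $j\ge1$, cell $a+1$ does not fire either, so $q_{a+1}=O(\gamma\nu)$. If $j=0$, we use $\mu|q_{a+1}|\le2\gamma$ from (13). Equation (12) then yields
$$
z_a=\frac1{1+\mu^2w_a}+O(\nu^2)\quad(1\le j\le N-2),\qquad z_a=O(\gamma^2)\quad(j=0).\tag{16}
$$

The two weights of the cell are multiplied by $r_\pm=1-\tau+\tau(\gamma z_a\pm q_a)^2\in[\frac12,1]$. By (16),
$$
\log(r_\pm/\omega)=O\big(\tau\gamma^2(\min\{1,\mu^2M_j\}+\nu)\big).
$$
We have $\sum_j\min\{1,\mu^2M_j\}=O(\tau^{-1}\log(1/\gamma))$ and $N\tau\nu=O(1)$. Since $M_{j+1}=\omega^2M_j$, we conclude:

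**(a)** Over the ages $0,\dots,N-2$, the total variation of $\log(w_a/M_j)$ is $O(\gamma^2\log(1/\gamma))$.

Next, $\ell_a$ changes by $\log(r_+/r_-)=4\tau\gamma z_aq_a/\tilde r$ for some $\tilde r\in[\frac12,1]$. By (15), its new value is
$$
\ell'_a=(1-\kappa)\ell_a+O(\tau\gamma^3\nu),\qquad
\kappa=\frac{4\tau\gamma^2z_a^2w_a}{\tilde r(1+w_a)}\cdot\frac{\tanh\ell_a}{\ell_a}\in[0,1].
$$
At light ages $z_a\ge1/3$ and $w_a\ge1/4$, so $\kappa\ge\tau\gamma^2/25$. Hence:

**(b)** Over all the heavy ages, $|\ell_a|$ increases by $O(\gamma^3\nu\log(1/\gamma))$. At each light age, $|\ell'_a|\le\max\{\nu/2,\ |\ell_a|-\tau\gamma^2\nu/100\}$.

**The firing cell.** Its predecessor has age $0$, so (11) and (16) give $q_a=(1+O(\gamma^2))\,\gamma h/(1+w_a)$. Therefore $r_\pm=(1+O(\gamma^2))\,\tau q_a^2$, and the new weight is
$$
w'_a=(1+O(\gamma^2))\,\tau^2\gamma^4h^4\,\frac{w_a}{(1+w_a)^4}.
$$
The function $x\mapsto x-4\log(1+e^x)$ has a critical point at $e^x=1/3$, with value $\log(27/256)$. Its second derivative is bounded by 1 in absolute value. Also $\log(r_+/r_-)=O(\gamma/q_a)=O(1/h)$. Hence:

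**(c)** After firing, $|\log(w'_a/M_0)|\le1/200+O(\gamma^2)\le1/20$, and $\ell_a$ has changed by $O(\gamma^3\nu)$.

**Induction.** Assume (14) up to iteration $k$, and follow one cell. Initially, and after each firing by (c), $|\log(w_a/M_j)|\le1/20$. By (a) it stays below $1/10$ up to the next firing.

A firing and the heavy ages after it increase $|\ell_a|$ by $O(\gamma^3\nu\log(1/\gamma))$, which is less than $\gamma^2\nu/100$. By (b), the light ages then bring $|\ell_a|$ back to at most $\nu/2$ before the next firing. Thus (14) holds at iteration $k+1$, and the claim follows.

At every iteration the firing cell contributes at least $w_a(|q_a|-2\gamma)\ge1$ to $\|\beta_k\|_1$. This proves property 3.

**Gaussian initialization.** Let $R\ge1$. Replace each column of a cell of initial age $j$ by $\lceil RM_j/2\rceil$ copies, and multiply $y$ and $\lambda$ by $R$. Copies of a column share the same $\xi$, so the sum of their squared weights, divided by $R$, follows the original recursion. The quantities $\bar S$ and $\|X^\top y\|_\infty/\lambda$ are unchanged, so properties 1 and 2 persist. For a standard Gaussian $v_0$, these normalized sums tend to $M_j/2$ in probability as $R\to\infty$. The initial condition of the claim therefore holds with probability tending to one. ∎

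## C Proof of Theorem 3

**Basic estimates.** The matrix $X\operatorname{diag}(v^2)X^\top$ is a graph Laplacian, so the maximum principle gives $\|\alpha\|_\infty\le\|y\|_\infty/\lambda=50p$. Thus $50p=S(0)\le\bar S\le100p$, and $L=\Theta(p^2)$ by Lemma 1. We also have $E(v)\le\|y\|^2/\lambda=100p$, so $f(v_0)\le52p$ when $\|v_0\|_\infty\le1$.

Exact transport costs $3p$, so $f^\star\le3p$. The vector $a_i=-\max\{-p,\min\{p,i\}\}$ satisfies $\|X^\top a\|_\infty\le1$, so weak duality gives $f^\star\ge\langle y,a\rangle-\frac\lambda2\|a\|^2\ge p$. Under the assumptions of part 1 we thus have $\Lambda=O(\log p)$, and part 1 follows from Corollary 1.

Suppose that the flow of $\beta$ through the central edge $e=0$ is at most $1/2$ in absolute value. Then the residual sums to at least $1/2$ in absolute value on each half of the path. By Cauchy–Schwarz,
$$
\Phi(\beta)\ge\frac1{2\lambda}\cdot\frac1{4p}>6p\ge2f^\star .\tag{17}
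$$
It remains to show that the central edge stays inactive for a long time. We use a discrete Caccioppoli estimate.

**Lemma 3.** *For $\sigma>0$, let*
$$
\Delta(\sigma)=\left\lceil\frac{\log(40000\,p^3)}{\log(1+2\sqrt\lambda/\sigma)}\right\rceil .
$$
*Let $R\le p$ be an integer. If $|v_e|\le\sigma$ for all $|e|\le R$, then $s_e^2\le1/2$ for all $|e|\le R-\Delta(\sigma)$. Moreover $\Delta(\sigma)=O((1+p\sigma)\log p)$, and $\Delta(p^{-5})=1$ for large $p$.*

*Proof.* Let $i$ be an endpoint of an edge with $|e|\le R-\Delta(\sigma)$. Let $W_j$ be the sum of $\lambda\alpha^2$ over the vertices within distance $j$ of $i$, plus the sum of $v^2s^2$ over the edges between them.

For $j<\Delta(\sigma)$, the vector $y$ vanishes on this window, and its two boundary edges have $|v|\le\sigma$. Multiply the equations $(\lambda\,\mathrm{Id}+X\operatorname{diag}(v^2)X^\top)\alpha=y$ by $\alpha$ and sum over the window. Writing $o(b)$ for the outer endpoint of a boundary edge $b$, we obtain
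$$
W_j\le\sum_bv_b^2s_b|\alpha_{o(b)}|
\le\frac\sigma{2\sqrt\lambda}\sum_b\big(v_b^2s_b^2+\lambda\alpha_{o(b)}^2\big)
=\frac\sigma{2\sqrt\lambda}(W_{j+1}-W_j).
$$
Since $W_0=\lambda\alpha_i^2$ and $W_j\le E(v)\le100p$, it follows that
$$
\alpha_i^2\le5000p^3(1+2\sqrt\lambda/\sigma)^{-\Delta(\sigma)}\le1/8 .
$$
Applying this to both endpoints gives $s_e^2\le1/2$. The bounds on $\Delta$ follow from $2\sqrt\lambda\ge1/(4p)$ and $1/\log(1+x)\le1+1/x$. ∎

**Growth of the waiting times.** Consider arbitrary steps in $(0,1)$. Suppose that $|v_{0,e}|\le\sigma\le p^{-5}$ for $|e|\le R$, where $R\le p$. For $0\le j\le R$, let $N_j\ge1$ be the first iteration at which $|v_e|>p^{-5}$ for some $|e|\le R-j$. Before $N_R$ the central flow is at most $100p\cdot p^{-10}$, so (17) gives $k^\star\ge N_R$. We may assume that all $N_j$ are finite.

Before iteration $N_j$, Lemma 3 shows that each weight with $|e|\le R-j-1$ is multiplied by at most $1-\tau_k/2$ per step. At iteration $N_j$ these weights are therefore at most $\sigma\exp(-T_{N_j}/2)$. Afterwards, each step multiplies them by at most $\bar S^2\le p^3$. Hence
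$$
N_{j+1}-N_j>\frac{T_{N_j}/2+\log(p^{-5}/\sigma)}{3\log p}.\tag{18}
$$
In particular $N_{j+1}>N_j$. Taking $R=p$ proves part 3.

**Constant steps.** Put $\sigma_k=(c\tau/\log p)\,e^{-\tau k/2}$, $R_0=p$ and $R_{k+1}=R_k-\Delta(\sigma_k)$. Lemma 3 and induction give $|v_{k,e}|\le\sigma_k$ for $|e|\le R_k$. At $k_1=\lceil10\tau^{-1}\log p\rceil$ we have $\sigma_{k_1}\le p^{-5}$, and
$$
\sum_{k<k_1}\Delta(\sigma_k)=O\big(\tau^{-1}(\log p)^2+cp\big)\le p/2
$$
if $C_0$ is large and $c$ is small. Before $k_1$ the central flow is at most $\sigma_0^2\le1/2$, so (17) applies.

Now restart the count at $k_1$, with $R=R_{k_1}\ge p/2$. Inequality (18) gives $N_{j+1}\ge(1+\tau/(6\log p))N_j$. Thus $k^\star\ge\exp(\tau p/(24\log p))$, which proves part 2.

**Backtracking.** We show that the trial step $\tau=1/4$ is rejected at only $O(p^5)$ iterations. For this trial step put $\delta_e=v_e^2(r_e^2-1)$, and let $Q=\{e:s_e>2\}$.

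Suppose that $\delta_e\le\lambda/16$ for all $e\in Q$. In (3) at $v'$, use the competitor equal to $(v'_e)^2\xi_e$ on $Q$ and to $\beta(v)_e$ elsewhere. Since $\|X\|^2\le4$, this gives
$$
2(f(v)-f(v'))\ge\sum_{e\notin Q}\phi_e+\sum_{e\in Q}\delta_e\Big(s_e^2-1-\frac{4\delta_es_e^2}\lambda\Big).
$$
For $e\notin Q$ we have $\theta_e\le3/4$, and (5) gives $\phi_e\ge\frac\tau6(\partial_ef)^2$. For $e\in Q$ the summand is at least $\frac23\delta_e(s_e^2-1)\ge\frac43\tau(\partial_ef)^2$. So the trial step is accepted.

A rejection therefore requires an edge $e\in Q$ with $v_e^2s_e^4\ge\delta_e>\lambda/16$, and then $\|\nabla f(v)\|^2\ge\lambda/32$. All steps at most $1/L$ pass the test, so the step finally accepted is at least $1/(2L)$. Each such iteration decreases $f$ by $\Omega(\lambda/L)=\Omega(p^{-4})$. Since $f(v_0)\le52p$, their number is at most some $P=O(p^5)$.

Consequently $T_k\ge(k-P)/4$. For $\sigma=\exp(-p^6)$ and large $p$, we have $\log(p^{-5}/\sigma)\ge P$. Inequality (18) with $R=p$ then gives $N_{j+1}\ge(1+1/(24\log p))N_j$, which proves part 4. ∎
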